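# The number of classes selected by the Neighborhood EM criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neighborhood EM algorithm studied by Ambroise and Govaert (1998) optimizes a spatially penalized likelihood with a prescribed number of classes. We ask how many classes the global maximum of this criterion has when their number is left free. We consider large images on a periodic four-neighbor grid, with $d$ channels and independent Gaussian noise whose covariance is known and common to all classes. On a blank image, for any fixed positive penalty, the number of spurious classes tends to zero if $d=1$, has an explicit Poisson limit if $d=2$, and diverges if $d\ge3$. On a piecewise constant image whose colors satisfy an explicit contrast condition and affinely span $\mathbb R^d$, every sufficiently large fixed penalty gives exactly the true number of classes, with probability tending to one.

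*Keywords:* EM algorithm; Gaussian mixtures; Spatial data; Number of classes; Extreme values

## 1. Introduction

A segmentation method should find the homogeneous zones of an image without inventing others. For mixture models, this depends first on the number of classes. There are three common ways of dealing with this number:

- Adding a *complexity term* to the criterion. Stoehr et al. (2016) approximate BIC for hidden Markov fields. Aue and Lee (2011) prove the consistency of BIC and MDL segmentations, whose penalties grow with the image.
- Letting superfluous classes *empty themselves*. This is the principle of competitive agglomeration (Frigui and Krishnapuram, 1997). For Bayesian mixtures, Rousseau and Mengersen (2011) give conditions under which the superfluous proportions tend to zero.
- Maximizing the likelihood over *all mixtures* (Lindsay, 1983). For $N$ observations from a univariate Gaussian location mixture with subgaussian mixing law, this gives $O(\log N)$ components (Polyanskiy and Wu, 2020). Han et al. (2026) show, in every dimension, that the number is bounded in probability if the true mixture is finite and the means are confined to a cube. They leave the limit law and the case of unconstrained means open.

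The Neighborhood EM (NEM) criterion of Ambroise and Govaert (1998) adds a spatial term with coefficient $\beta$ to the fuzzy likelihood of Hathaway (1986). The term was designed for smoothing, but it also increases whenever two classes are merged. Since the mixing proportions are free to vanish, the criterion has a preferred number of classes. To our knowledge, nobody has asked whether this number is the right one.

This paper answers the question in two situations, for Gaussian classes with known common covariance and unconstrained means. For a blank image, we obtain limit laws which depend on the number of channels. For an image whose colors are sufficiently contrasted and span the color space, we obtain exact recovery with a large penalty that does not grow with the image. The case $\beta=0$ is the third approach above, and is not covered.

Section 2 describes the criterion and its optimality conditions. Section 3 contains the two theorems and their proofs. Section 4 draws consequences for the choice of $\beta$.

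## 2. NEM with a free number of classes

### 2.1. The criterion

The $N=n^2$ pixels form a square grid with opposite sides identified. We write $i\sim j$ and $v_{ij}=1$ if $j$ is one of the four neighbors of $i$. Otherwise $v_{ij}=0$. Put $V=(v_{ij})$.

Pixel $i$ carries a vector $x_i\in\mathbb R^d$. With free covariance matrices the criterion is unbounded, so we take the covariance to be known, and equal to the identity after a linear change of variables. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. For a fuzzy classification matrix $c$ and parameters $\Phi=(p_k,\mu_k)_k$, the NEM criterion is

$$U(c,\Phi)=\sum_{i,k}c_{ik}\log\frac{p_k\phi(x_i-\mu_k)}{c_{ik}}+\frac\beta2\sum_{i,j,k}v_{ij}c_{ik}c_{jk}.\tag{1}$$

An *optimal partition* maximizes $U$ over $c$, $\Phi$ and the number of classes. Empty classes are discarded, and $\hat K$ is the number that remain. Our results hold for any choice of optimal partition.

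Throughout, $a=e^{-4\beta}$. We put

$$n_k=\sum_ic_{ik},\qquad q_{ik}=c_{ik}/n_k,\qquad h_{ik}=\sum_{j\sim i}c_{jk},$$

and write $c_k$ and $q_k$ for the columns $(c_{ik})_i$ and $(q_{ik})_i$.

### 2.2. Optimality conditions

Define

$$Z_i=\sum_kp_k\phi(x_i-\mu_k)e^{\beta h_{ik}},\qquad S(\mu)=\frac1N\sum_i\frac{\phi(x_i-\mu)}{Z_i}.$$

The function $S$ is the spatial analogue of the gradient function of Lindsay (1983).

**Lemma 1.** *An optimal partition exists. Every optimal partition satisfies*

$$p_k=\frac{n_k}N,\qquad \mu_k=\sum_iq_{ik}x_i,\qquad q_{ik}=\frac{\phi(x_i-\mu_k)e^{\beta h_{ik}}}{NZ_i}.\tag{2}$$

*Moreover, $S\le1$ on $\mathbb R^d$, and*

$$S(\mu_k)\ge1-\beta q_k^TVc_k,\qquad|\nabla S(\mu_k)|\le\beta q_k^TVc_k\,\max_i|x_i-\mu_k|,\tag{3}$$

$$|\mu_k-\mu_l|^2\ge2\beta(n_k+n_l)\,q_k^TVq_l\qquad(k\ne l).\tag{4}$$

**Proof.** The first two equations of (2) give the best $\Phi$ for a given $c$. With these parameters, class $k$ contributes to $U$ the continuous function of $c_k$

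$$-n_k\sum_iq_{ik}\log(Nq_{ik})+\sum_ic_{ik}\log\phi(x_i-\mu_k)+\frac\beta2c_k^TVc_k.\tag{5}$$

With more than $N$ classes, there is a nontrivial relation $\sum_k\alpha_kc_k=0$. Replace each $c_k$ by $(1+s\alpha_k)c_k$. The first two terms of (5) are affine in $s$ and the third is convex. Thus a class can be emptied without decreasing $U$, and existence follows by compactness.

At a maximum all $c_{ik}$ are positive, since the entropy has infinite slope at zero. The last equation of (2) is then the Lagrange condition, Eq. (8) of Ambroise and Govaert (1998). It gives $\partial U/\partial c_{ik}=\log Z_i-1$.

Let $y_i=\phi(x_i-\mu)/Z_i$. Create a class with mean $\mu$, proportion $s$ and memberships $sy_i$. Multiply the old proportions by $1-s$ and the old memberships by $1-sy_i$. The derivative of $U$ at $s=0$ is $\sum_iy_i-N$, so $S(\mu)\le1$.

By (2),

$$S(\mu_k)=\sum_iq_{ik}e^{-\beta h_{ik}},\qquad\nabla S(\mu_k)=\sum_iq_{ik}(e^{-\beta h_{ik}}-1)(x_i-\mu_k),$$

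which gives (3).

Finally, merge classes $k$ and $l$. By convexity, the sum of the first terms of (5) does not decrease. The second terms lose $n_kn_l|\mu_k-\mu_l|^2/(2(n_k+n_l))$, and the third terms gain $\beta n_kn_lq_k^TVq_l$. This gives (4). □

### 2.3. The penalty as a boundary length

The second term of (1) equals $\beta(2N-B(c))$, where

$$B(c)=\sum_{\text{edges }ij}\Big(1-\sum_kc_{ik}c_{jk}\Big).$$

Call an edge *discordant* for a labeling if its ends have different labels. If labels are drawn independently from the rows of $c$, then $B(c)$ is the expected number of discordant edges.

**Lemma 2.** *(a) A labeling with $b<n$ discordant edges is constant outside a set of at most $b^2$ pixels.*

*(b) If $y_i$ maximizes $c_{ik}$ over $k$, then $y$ has at most $2B(c)$ discordant edges, and $\sum_i(1-c_{iy_i})\le B(c)/2$.*

**Proof.** (a) At most $b$ rows and $b$ columns of the grid are nonconstant, and every constant row meets every constant column.

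(b) The sum $\sum_kc_{ik}c_{jk}$ is at most $\alpha=c_{iy_i}$ and at most $\alpha'=c_{jy_j}$. Summing over edges gives the second claim. If $y_i\ne y_j$ and $\alpha,\alpha'>1/2$, the sum is at most $\alpha(1-\alpha')+(1-\alpha)\alpha'\le1/2$. It is therefore at most $1/2$ on every discordant edge. □

## 3. The number of classes

Below, "with high probability" means with probability tending to one as $N\to\infty$.

### 3.1. Blank images

Let $\psi$ and $\Psi$ be the univariate standard normal density and distribution function. Define $t>0$ by

$$\Psi(t)+\frac{\psi(t)}t=e^{4\beta}.\tag{6}$$

The left side decreases from $\infty$ to $1$, so $t$ is unique. This is a one-sided form of the equation for the clipping constant of Huber (1964). Put

$$\lambda_N=\sqrt{2\pi}\;t\;\frac{(\log N)^{d/2-1}}{\Gamma(d/2)}.\tag{7}$$

For $0\le u<1$, let $K_u$ be the number of classes in which some pixel has membership greater than $u$. Thus $K_0=\hat K$.

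**Theorem 1.** *Let the $x_i$ be independent with law $\mathcal N(m,I_d)$. Let $\beta=\beta_N$ be bounded away from zero, with $\beta_N=O(\log\log N)$.*

*(i) If $\lambda_N\to\lambda<\infty$, then for each $u\in[0,1)$, $K_u-1$ converges in distribution to the Poisson law with mean $(1-u)\lambda$.*

*(ii) If $\lambda_N\to\infty$, then for each $u\in(0,1)$, $K_u/\lambda_N\to1-u$ in probability. In particular, $\hat K\ge(1-o_P(1))\lambda_N$.*

For fixed $\beta>0$, there are thus three cases:

- If $d=1$, then $\hat K=1$ with high probability.
- If $d=2$, then $\hat K-1$ is asymptotically Poisson with mean $\sqrt{2\pi}\,t$.
- If $d\ge3$, then $\hat K$ grows at least like $(\log N)^{d/2-1}$.

The proof shows that a typical spurious class is created by one extreme pixel, helped by many less extreme ones. The latter produce the term $\Psi(t)$ in (6). A similar contribution occurs at the critical point of the random energy model (Bovier et al., 2002).

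**Proof.** We take $m=0$ and use the following notation.

- $R=\sqrt{2\log N}$, $\eta=R^{-1/4}$ and $\rho=\log R$. The positive constants $C$ and $\delta$ do not depend on $N$ and may change from line to line. Thus $R^{-C}\le a\le1-\delta$.
- $\kappa(y)=e^{-|y|^2/2}$. For $|y|\ge\rho$, this function and its derivatives are smaller than any power of $1/R$.
- $w_i=ae^{|x_i|^2/2}/N$. Pixel $i$ is *high* if $w_i>N^{-1/3}$, and is an *outlier* if $w_i>\eta$. An outlier $i$ is *isolated* if $|x_i-x_j|>4\rho$ for every other outlier $j$.
- $\omega=a/(\sqrt{2\pi}\,t)$. For a unit vector $\nu$, let $g_\sigma(y)=a\Psi(-\nu\cdot y)+\sigma\kappa(y)$.

Differentiation and (6) show that $g_\omega$ has its unique maximum at $y=-t\nu$, with value $1$ and Hessian $-(1-a\Psi(t))I_d$. In particular,

$$1-a\le\omega\le1.\tag{8}$$

The family extends continuously to $a=0$, with $t=0$ and $\omega=1$. By compactness, $g_\omega(y)=1-o(1)$ implies $y=-t\nu+o(1)$, uniformly in $a$.

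The chi-square tail gives, uniformly for $\eta\le v\le C$,

$$N\,P(w_i>v)\sim\lambda_N\,\omega/v.\tag{9}$$

Also, a pixel is high with probability $N^{-2/3+o(1)}$, and $E[w_i;|x_i|\le2R]\le CR^d/N$. Union bounds and Markov's inequality show that, with high probability:

- $\max_i|x_i|\le2R$, $\ |\sum_ix_i|\le N^{3/5}$ and $\sum_iw_i\le R^{d+1}$;
- no two high pixels are neighbors;
- the sum of $w_i$ over the pixels having a high neighbor is at most $N^{-1/2}$.

We work on these events and on those introduced below. By (2), all means satisfy $|\mu_k|\le2R$.

*Step 1: one class holds almost all the mass.* We first bound the likelihood by moment matching, as in Ghosal and van der Vaart (2001). For $|x|,|\mu|\le2R$, we have $|x-\mu|^2/2\le16\log N$. Hence $\kappa(x-\mu)\ge N^{-16}$, and a Taylor polynomial of degree $C\log N$ approximates $\kappa(x-\mu)$ within $N^{-17}$.

By Carathéodory's theorem, the moments of a mixing distribution up to this degree are matched by one with $O(R^{2d})$ atoms in the same ball. Round its atoms and weights to precision $N^{-18}$, keeping total weight one. We obtain a deterministic family of at most $\exp(R^C)$ probability densities. On the ball, every mixture with means in the ball is at most $1+C/N$ times a member of this family.

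The likelihood ratio of each member against $\phi$ has expectation one. By Markov's inequality and a union bound, with high probability every such mixture satisfies

$$\sum_i\log\sum_kp_k\phi(x_i-\mu_k)\le\sum_i\log\phi(x_i)+R^C.$$

By Jensen's inequality, the left side bounds the first term of (1). Comparison with a single class of mean zero gives $B(c)\le R^C$. By Lemma 2, one class, numbered 1, satisfies $N-n_1\le R^C$. Then $|\mu_1|=O(N^{-2/5})$ by (2). We call the other classes *small*.

*Step 2: the penalty acts as a constant factor.* Put $\sigma_i=\phi(0)/(NZ_i)$, so that $S(\mu)=\sum_i\sigma_i\kappa(x_i-\mu)$. By (2) and Step 1,

$$\begin{aligned}\sigma_i&=(1+O(N^{-1/3}))\,c_{i1}w_ie^{\beta(4-h_{i1})},\\ q_{ik}&=\sigma_ie^{\beta h_{ik}}\kappa(x_i-\mu_k)\le R^Cw_i\kappa(x_i-\mu_k).\end{aligned}\tag{10}$$

A pixel which is not high therefore has $1-c_{i1}\le R^CN^{-1/3}$. If $i$ has no high neighbor and $k$ is small, it follows that $h_{ik}\le4-h_{i1}\le R^CN^{-1/3}$, and so

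$$q_{ik}\le2w_i\kappa(x_i-\mu_k).\tag{11}$$

Pixels with a high neighbor have total weight at most $N^{-1/2}$, and every edge has an end which is not high. Hence

$$\sum_i|\sigma_i-c_{i1}w_i|\le N^{-1/4},\qquad q_k^TVq_l\le R^CN^{-1/3}\quad(k,l\text{ small}).\tag{12}$$

By (3), $S(\mu_k)=1-o(1)$ for every small class.

*Step 3: small classes lie near outliers.* Let

$$T(\mu)=\sum_{i:\,w_i\le\eta}w_i\kappa(x_i-\mu).$$

With $R_1^2=2\log(N\eta/a)$, its expectation is

$$ET(\mu)=a\int_{|x|\le R_1}\phi(x-\mu)\,dx\le a.$$

For $T$ and each of its derivatives of order at most two, the summands are bounded by $C\eta$ and the variance of the sum is at most $C\eta$. By Bernstein's inequality, a deviation larger than $\eta^{1/3}$ has probability at most $2\exp(-\delta R^{1/12})$. Apply this on a net of mesh $R^{-d-2}$ in the ball $|\mu|\le3R$. Derivatives of order at most three are $O(R^{d+1})$. So, with high probability, $T=ET+o(1)$ on this ball, together with two derivatives.

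For a small class $k$, the non-outliers thus contribute at most $a+o(1)$ to $S(\mu_k)$. Outliers farther than $\rho$ from $\mu_k$ contribute $o(1)$. Hence

$$\sum_{i\text{ outlier},\ |x_i-\mu_k|\le\rho}q_{ik}\ge1-a-o(1)\ge\delta.\tag{13}$$

Say that a small class $k$ is *attached* to an isolated outlier $i$ if $|\mu_k-x_i|\le\rho$. By (13), the classes attached to $i$ have total mass $\sum n_k\le1/\delta$. Every other small class has its mean farther than $3\rho$ from $x_i$.

*Step 4: the shape of $S$ near an isolated outlier.* Fix an isolated outlier $i$ and put $\nu=x_i/|x_i|$. We claim that, uniformly in $i$ and $|y|\le\rho$, and together with two derivatives,

$$S(x_i+y)=g_{\sigma_i}(y)+o(1).\tag{14}$$

Pixels $j$ with $|x_j-x_i|>2\rho$ contribute $o(1)$ to both $S$ and $T$. So do pixels with a high neighbor. Each remaining $j\ne i$ is a non-outlier, and (11) and Step 3 give $1-c_{j1}\le C\eta$. For these $j$, the first two derivatives of $\kappa$ at $x_j-x_i-y$ are at most $C\rho^2\kappa$. Since $\eta\rho^2\to0$ and $T\le a+o(1)$, (12) yields

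$$S(x_i+y)=\sigma_i\kappa(y)+ET(x_i+y)+o(1).$$

Now $\eta<w_i\le R^{d+1}$ gives $|x_i|=R_1+O(\rho/R)$. Within distance $2\rho$ of $x_i$, the ball $|x|\le R_1$ therefore differs from the half-space $\nu\cdot(x-x_i)\le0$ only in a slab of width $O(\rho^2/R)$. So $ET(x_i+y)=a\Psi(-\nu\cdot y)+o(1)$, with two derivatives. This proves (14).

Evaluating $S\le1$ at $y=-t\nu$ gives $\sigma_i\le\omega+o(1)$. Recall also that $\sigma_i=c_{i1}w_i+o(1)$. There are two possibilities.

- No class is attached to $i$. Then $c_{i1}=1-o(1)$ by (10), so $w_i\le\omega+o(1)$.
- A class $k$ is attached to $i$. Then $S(\mu_k)=1-o(1)$ forces $g_\omega(\mu_k-x_i)=1-o(1)$, and then $\sigma_i=\omega+o(1)$. Consequently,

$$\mu_k=x_i-t\nu+o(1),\qquad w_i\ge\omega-o(1),\qquad c_{i1}=\omega/w_i+o(1).\tag{15}$$

*Step 5: at most one class is attached to $i$.* Suppose that $k\ne l$ are both attached. By (14) and (15), the Hessian of $S$ is at most $-\delta I_d$ on the segment joining their means. Then (3) and (12) give

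$$|\mu_k-\mu_l|\le R^C\big(n_kq_k^TVq_k+n_lq_l^TVq_l\big)\le R^CN^{-1/3}.\tag{16}$$

By (2), all ratios $q_{jk}/q_{jl}$ therefore lie between $a/2$ and $2/a$. Put $\zeta=(n_k+n_l)q_k^TVq_l>0$. The first inequality of (16) becomes $|\mu_k-\mu_l|\le R^C\zeta$, while (4) says that $|\mu_k-\mu_l|^2\ge2\beta\zeta$. Thus $\zeta\ge R^{-C}$, which contradicts (12).

The attached class, if there is one, is therefore unique and has $c_{ik}=1-\omega/w_i+o(1)$. All its other memberships are $o(1)$, by (10) and (11).

*Step 6: counting.* Let $X$ be the number of non-isolated outliers. The directions of the $x_i$ are uniform and independent of their norms. Two outliers within distance $4\rho$ have directions within $C\rho/R$. By (9) and the bound $\lambda_N\le CR^{d-2}$,

$$EX\le C(\lambda_N/\eta)^2(\rho/R)^{d-1}\le C\lambda_N\rho^{d-1}R^{-1/2}=o(\lambda_N).$$

By (13), the small classes attached to no isolated outlier have total mass at most $X/\delta$. There are none if $X=0$, and for $u>0$ at most $X/(\delta u)$ of them count in $K_u$.

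Let $M(v)$ be the number of pixels with $w_i>v$, and let $v_u=\omega/(1-u)$. For each small fixed $\varepsilon>0$, Steps 4 and 5 show that, with high probability,

$$M(v_u+\varepsilon)-X\le K_u-1\le M(v_u-\varepsilon)+X/(\delta u).$$

For $u=0$, the same bounds hold on the event $X=0$, without the terms in $X$. The variable $M(v)$ is binomial, with mean given by (9). We obtain (i) from the Poisson approximation and (ii) from Chebyshev's inequality, letting $\varepsilon\to0$. □

### 3.2. Images with several regions

Let now $x_i=m_{z_i}+\xi_i$, where the $\xi_i$ are independent with law $\mathcal N(0,I_d)$. The colors $m_1,\dots,m_J$ are fixed. The true labeling $z$ is deterministic and has $o(N)$ discordant edges. The frequency of label $k$ tends to $\pi_k>0$.

For $A\subset\{1,\dots,J\}$, put $\pi_A=\sum_{k\in A}\pi_k$ and $m_A=\sum_{k\in A}\pi_km_k/\pi_A$. We assume the contrast condition

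$$\Delta(A):=\sum_{k\in A}\pi_k\Big(\frac12|m_k-m_A|^2-\log\frac{\pi_A}{\pi_k}\Big)>0\quad\text{whenever }|A|\ge2.\tag{17}$$

It says that merging colors costs more in squared error than it saves in entropy. This is the trade-off of entropy-constrained quantization (Chou et al., 1989). For two regions of equal area, it reads $|m_1-m_2|^2>8\log2$.

**Theorem 2.** *Suppose that (17) holds and that $m_1,\dots,m_J$ affinely span $\mathbb R^d$. There is a $\beta_0$, depending only on the $m_k$ and $\pi_k$, such that for each fixed $\beta\ge\beta_0$ we have $\hat K=J$ with high probability. Moreover, with $\bar m=\sum_k\pi_km_k$ and a suitable numbering of the classes,*

$$\Big|\mu_k-m_k-\frac a{\pi_k}(m_k-\bar m)\Big|\le a\,\varepsilon_\beta\tag{18}$$

*with high probability, where $\varepsilon_\beta$ is deterministic and tends to zero as $\beta\to\infty$.*

Formula (18) explains the difference from Theorem 1. The fitted means are pushed outward, so the fitted mixture has heavier tails than the true one in every direction. Extreme pixels then no longer need classes of their own.

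**Proof.** We use the following conventions.

- $\langle\cdot\rangle$ is the average over the pixels $i$.
- $C$ and $\delta$ depend only on the $m_k$ and $\pi_k$, and $\varepsilon_\beta$ is any deterministic positive quantity tending to zero as $\beta\to\infty$.
- $\beta$ is large and fixed. Inequalities hold with high probability, and terms vanishing as $N\to\infty$ are absorbed. We use the law of large numbers for variables with finite-range dependence.

*Step 1: $J$ classes are close to the truth.* Let $H=-\sum_k\pi_k\log\pi_k$. Comparison with the true partition gives

$$\Big\langle\sum_kc_{ik}\Big(\log\frac{c_{ik}}{p_k}+\frac12|x_i-\mu_k|^2\Big)\Big\rangle+\frac\beta NB(c)\le H+\frac d2+o(1).$$

The average is nonnegative, so $B(c)\le CN/\beta$.

Put $\hat x_i=\sum_kc_{ik}\mu_k$. By (2), $\sum_kp_k|\mu_k|^4\le\langle|x_i|^4\rangle\le C$. Drawing independent labels from the rows of $c$ and applying the Cauchy–Schwarz inequality, we get

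$$\frac1N\sum_{\text{edges }ij}|\hat x_i-\hat x_j|^2\le C(B(c)/N)^{1/2}\le C\beta^{-1/2}.$$

Let $\mathcal A$ be the moving average over centered squares of side $2b+1$, with $b=\lceil\beta^{1/8}\rceil$. This operator is symmetric, so

$$|\langle\xi\cdot\hat x\rangle|\le|\langle\mathcal A\xi\cdot\hat x\rangle|+|\langle\xi\cdot(\hat x-\mathcal A\hat x)\rangle|\le C/b+Cb\beta^{-1/4}\le\varepsilon_\beta.$$

Expanding $|x_i-\mu_k|^2$, we deduce

$$\Big\langle\sum_kc_{ik}\Big(\log\frac{c_{ik}}{p_k}+\frac12|m_{z_i}-\mu_k|^2\Big)\Big\rangle\le H+\varepsilon_\beta.$$

Take $y$ as in Lemma 2(b), so that $\theta_0=\langle1-c_{iy_i}\rangle\le C/\beta$. By the log-sum inequality, the terms with $k\ne y_i$ contribute at least $\theta_0\log\theta_0$. Also, $\langle c_{iy_i}\log c_{iy_i}\rangle\ge-\theta_0$. Thus $\langle c_{iy_i}\gamma(z_i,y_i)\rangle\le H+\varepsilon_\beta$, where

$$\gamma(l,k)=\tfrac12|m_l-\mu_k|^2-\log p_k\ge0.$$

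Let $\tau(l)$ minimize $\gamma(l,\cdot)$. It follows that $\sum_l\pi_l\gamma(l,\tau(l))\le H+\varepsilon_\beta$. In terms of the nonempty sets $A_k=\tau^{-1}(k)$, this inequality is

$$\sum_k\Delta(A_k)+\sum_k\frac{\pi_{A_k}}2|m_{A_k}-\mu_k|^2+\sum_k\pi_{A_k}\log\frac{\pi_{A_k}}{p_k}\le\varepsilon_\beta.$$

All three sums are nonnegative. By (17), $\tau$ is injective for large $\beta$. After renumbering, and using Pinsker's inequality,

$$|p_k-\pi_k|+|\mu_k-m_k|\le\varepsilon_\beta\quad(k\le J),\qquad p_*:=\sum_{k>J}p_k\le\varepsilon_\beta.\tag{19}$$

*Step 2: the extra classes satisfy $p_*\le e^{-\delta\beta^2}$.* Suppose that $p_*>0$. Put

$$\ell=\log\frac1{p_*},\qquad s_i=\sum_{k>J}c_{ik},\qquad\bar q_i=\frac{s_i}{Np_*},$$

$$I=\sum_i\bar q_i\log(N\bar q_i),\qquad F_i=\tfrac12|\xi_i|^2-|\xi_i|.$$

By (19), $\ell$ is large. Since $e^{F_i}$ is integrable, the averages of $e^{F_i}$ over pixels and of $e^{F_i+F_j}$ over edges are at most $C$.

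We use the following form of Jensen's inequality. If a measure $Q$ of mass $\alpha\le1$ is at most $e^\ell$ times a probability $P$, and $\int e^f\,dP\le C$, then

$$\int f\,dQ\le\alpha\ell+C.\tag{20}$$

It gives $\sum_i\bar q_iF_i\le\ell+C$, hence $\sum_i\bar q_i|\xi_i|\le C\sqrt\ell$. Jensen's inequality also gives $\sum_i\bar q_iF_i\le I+C$.

Merge all extra classes into a class $l\le J$, keeping $\mu_l$. At pixel $i$, the extra classes contributed at most $s_i\log(\phi(0)/(N\bar q_i))$ to the first term of (1), by the log-sum inequality. The contribution of class $l$ changes by at least $s_i(\log(p_l\phi(x_i-\mu_l))-1)$. The penalty gains at least $\beta s^TVc_l$. The loss in $U$ is nonnegative, and it is therefore at most

$$Np_*\Big(\sum_i\bar q_iF_i-I+C\sqrt\ell-\beta\bar q^TVc_l\Big).\tag{21}$$

Put $\theta=\frac14\sum_{l\le J}\bar q^TVc_l$. Averaging over $l$, we obtain

$$0\le4\beta\theta/J\le\sum_i\bar q_iF_i-I+C\sqrt\ell\le C\sqrt\ell.\tag{22}$$

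It remains to show that $\theta\ge1/10$. On ordered pairs of neighbors, define $Q_{ij}=s_is_j/(4Np_*)$. This measure is symmetric, has mass $1-\theta$, and is at most $e^\ell$ times the uniform probability. Its marginal $q'$ is at most $\bar q$. Applying (20) to $Q$ with $f=F_i+F_j$, and to $\bar q-q'$ with $f=F_i$, gives

$$\sum_i\bar q_iF_i\le\frac{1+\theta}2\,\ell+C.$$

On the other hand, let $E=\{i:s_i>1/2\}$, which has at most $2Np_*$ pixels. Outside $E$ we have $s_i\le1-s_i$, so $q'(E^c)\le\theta$ and $\bar q(E)\ge1-2\theta$. By the log-sum inequality, $I\ge(1-2\theta)\ell-C$.

If $\theta<1/10$, these two bounds give $\sum_i\bar q_iF_i-I\le-\ell/4+C$, contradicting (22) for large $\ell$. Thus $\theta\ge1/10$, and (22) gives $p_*\le e^{-\delta\beta^2}$. The loss (21) is then at most $Ne^{-\delta\beta^2}$.

*Step 3: errors rarely occur at neighboring pixels.* Put $e_i=1-c_{iz_i}$ and $\tilde e_i=\sum_{j\sim i}e_j$. We show, by a contour argument in the manner of Peierls (1936), that

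$$\langle e_i\tilde e_i\rangle\le Ca^{3/2}.\tag{23}$$

For $k\le J$, let

$$r_{ik}=\frac{p_k\phi(x_i-\mu_k)}{p_{z_i}\phi(x_i-\mu_{z_i})},$$

and let $r^0_{ik}$ be the same ratio at the true parameters. By (19),

$$|\log r_{ik}-\log r_{ik}^0|\le\varepsilon_\beta(1+|\xi_i|).\tag{24}$$

For $k\ne l$, we have

$$0<\Delta(\{k,l\})\le\pi_l\big(\tfrac12|m_k-m_l|^2-\log(\pi_k/\pi_l)\big).$$

So $E\log r^0_{ik}<0$ for $k\ne z_i$. We can thus fix $\varepsilon_0>0$, $\alpha\in(0,1]$ and $\vartheta<1$ such that $\bar r_{ik}=r^0_{ik}e^{\varepsilon_0(2+|\xi_i|)}$ satisfies $E\bar r_{ik}^{\,\alpha}\le\vartheta$ for $k\ne z_i$. For large $\beta$, $e^{\varepsilon_0}r_{ik}\le\bar r_{ik}$.

For a labeling $y$ with $J$ labels, let $b(y)$ be the number of discordant edges of $y-z$ modulo $J$. It differs from that of $y$ by $o(N)$, uniformly in $y$. Define

$$W(y)=e^{-\beta b(y)}\prod_ir_{iy_i},\qquad\mathcal F(c')=E_{c'}\log\frac{W(y)}{P_{c'}(y)},$$

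where $P_{c'}$ draws labels independently from the rows of a $J$-class matrix $c'$. At the merged parameters of Step 2, $U$ equals $\mathcal F$ plus a constant, up to $O(Np_*)+o(N)$. From now on, let $c'$ be the merged matrix (or $c$ itself if $p_*=0$). It maximizes $\mathcal F$ up to $Ne^{-\delta\beta^2}$.

Compare $c'$ with the matrix whose row $i$ is proportional to $1$ at $z_i$ and to $ar_{ik}$ elsewhere. Since $b(y)$ is at most four times the number of wrong labels,

$$\mathcal F(c')\ge\Omega-Ne^{-\delta\beta^2},\qquad\Omega=\sum_i\log\Big(1+a\sum_{k\ne z_i}r_{ik}\Big).$$

A *patch* $\Pi$ is a connected set of at least two pixels, each with a wrong label. Extend it by the true labels to define $b(\Pi)$, and put $\bar W(\Pi)=e^{-\beta b(\Pi)}\prod_{i\in\Pi}\bar r_{iy_i}$. Let $\chi(y)$ count the wrong pixels having a wrong neighbor. The weight $W$ factorizes over the connected components of the wrong pixels. By Jensen's inequality,

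$$\mathcal F(c')+\varepsilon_0E_{c'}\chi\le\log\sum_ye^{\varepsilon_0\chi(y)}W(y)\le\Omega+\sum_\Pi\log(1+\bar W(\Pi)).$$

The terms $\Omega$ cancel. Since $\langle e_i\tilde e_i\rangle\le4E_{c'}\chi/N+Cp_*$, it suffices to bound the last sum by $CNe^{-6\beta}$.

For $\zeta\in(0,1)$, the sum of $\zeta^{b(\Pi)}$ over patches of $v$ pixels containing a given pixel is at most $J(1+J\zeta)^{4v}$. To see this, reveal $y-z$ at that pixel, and then successively at the neighbors of the wrong pixels already found. There are at most $4v$ further steps. Each one either repeats the value of the parent pixel or uses a new discordant edge.

Fix $\zeta$ with $\vartheta_1=\vartheta(1+J\zeta)^4<1$, and take $\beta$ large enough that $e^{-\alpha\beta}\le\zeta$. Using $\log(1+x)\le x^\alpha/\alpha$, we obtain two bounds on expected contributions:

- patches with more than $v$ pixels contribute at most $CN\vartheta_1^v$;
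- patches with $b(\Pi)\ge b_0:=6/\alpha$ contribute at most $CN(e^{-\alpha\beta}/\zeta)^{b_0}\le CNe^{-6\beta}$.

By Lemma 2(a), a patch with $b(\Pi)<b_0$ has at most $b_0^2$ or at least $N-b_0^2$ pixels. The large ones are covered by the first bound. There are $O(N)$ small ones. Each meets at least three rows and columns in total, so has $b(\Pi)\ge6$. By $\log(1+x)\le x$, they contribute at most $CNe^{-6\beta}$.

This gives the required bound in expectation. For fixed $v$, the sum over patches of at most $v$ pixels has variance $O(N)$. The rest exceeds $Ne^{-6\beta}$ with probability at most $Ce^{6\beta}\vartheta_1^v$. Letting $N\to\infty$ and then $v\to\infty$ proves (23).

*Step 4: the bias.* All but $o(N)$ pixels have the same true label as their four neighbors. For such a pixel and for $k\le J$, $k\ne z_i$, (2) gives

$$ar_{ik}(1-e_i)\le c_{ik}\le ar_{ik}e^{2\beta\tilde e_i},$$

and hence

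$$-ar_{ik}e_i\le c_{ik}-ar_{ik}\le2\beta e_i\tilde e_i.$$

The upper bound, (23) and Step 2 give $\langle e_i\rangle\le Ca$. By the Cauchy–Schwarz inequality, $\langle r_{ik}e_i\rangle\le Ca^{1/2}$. Separating the pixels with $|\xi_i|>\beta$, which contribute at most $e^{-\delta\beta^2}$, we obtain

$$\big\langle|c_{ik}-ar_{ik}|\,(1+|\xi_i|)\,\mathbf 1_{z_i\ne k}\big\rangle\le C\beta^2a^{3/2}.$$

For $l\ne k$, we have $\langle r^0_{ik}\mathbf 1_{z_i=l}\rangle\to\pi_k$ and $\langle r^0_{ik}x_i\mathbf 1_{z_i=l}\rangle\to\pi_km_k$. With (24), this gives

$$\langle c_{ik}\mathbf 1_{z_i=l}\rangle=a\pi_k+O(a\varepsilon_\beta),\qquad\langle c_{ik}x_i\mathbf 1_{z_i=l}\rangle=a\pi_km_k+O(a\varepsilon_\beta).$$

Within region $k$, write $c_{ik}=1-\sum_{l\ne k}c_{il}$. The extra classes are negligible, since $\langle s_i(1+|\xi_i|)\rangle\le C\sqrt{p_*}$. Therefore $p_k=\pi_k+O(a)$, and

$$p_k(\mu_k-m_k)=\langle c_{ik}(x_i-m_k)\rangle=-a\sum_{l\le J}\pi_l(m_l-m_k)+O(a\varepsilon_\beta).$$

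This is (18).

*Step 5: there is no extra class.* Place the origin at $\bar m$. Because the colors affinely span $\mathbb R^d$, this point is interior to their convex hull. So $M(x)=\max_km_k\cdot x\ge\delta|x|$. Let

$$f_0(x)=\sum_{k\le J}\pi_k\phi(x-m_k),\qquad f_1(x)=\sum_{k\le J}p_k\phi(x-\mu_k).$$

The weights $t_k=\pi_k\phi(x-m_k)/f_0(x)$ satisfy $t_k\le Ce^{m_k\cdot x-M(x)}$, and thus $t_k(M(x)-m_k\cdot x)\le C$. By Jensen's inequality and Step 4,

$$\log\frac{f_1(x)}{f_0(x)}\ge a\Big(\sum_k\frac{t_k}{\pi_k}\,m_k\cdot x-\varepsilon_\beta|x|-C\Big)\ge a(\delta|x|-C).$$

Since $Z_i\ge f_1(x_i)$, we have $1/Z_i\le\Lambda(x_i)$, where

$$\Lambda(x)=e^{a(C-\delta|x|)}/f_0(x),\qquad E\Lambda(x_i)\le Ca^{-d}.$$

Suppose that a class $k>J$ exists. By (2), $Nq_{ik}\le\Lambda(x_i)/a$ and $s_j\le p_*\Lambda(x_j)/a$. By Step 2,

$$q_k^TVs\le Ca^{-2-2d}p_*\le e^{-\delta\beta^2}.$$

This has two consequences. First, (3) gives $S(\mu_k)\ge1-\beta e^{-\delta\beta^2}$. Second, $q_k^TVc_l\ge3/J$ for some $l\le J$, so (4) gives $|\mu_k|\ge\delta\sqrt\beta$.

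The functions $\phi(x-\mu)\Lambda(x)$ are continuous in $\mu$, vanish as $|\mu|\to\infty$, and have an integrable envelope. By the uniform law of large numbers, uniformly in $\mu$,

$$S(\mu)\le\int\phi(x-\mu)e^{a(C-\delta|x|)}\,dx+o(1)\le e^{a(C-\delta|\mu|)}+o(1).$$

For large $\beta$, this gives $S(\mu_k)\le1-a$. Since $a>\beta e^{-\delta\beta^2}$, we have a contradiction. □

## 4. An application to the choice of $\beta$

A minimal requirement on $\beta$ is that a blank image should form a single class. Theorem 1 says exactly when this holds.

**Corollary.** *For a blank image and any sequence $\beta_N$ bounded away from zero, $P(\hat K=1)\to1$ if and only if*

$$\beta_N-\frac{d-2}8\log\log N\to+\infty.$$

**Proof.** By (8), $\lambda_N$ has the order of $e^{-4\beta_N}(\log N)^{d/2-1}$, so the condition means that $\lambda_N\to0$. If it fails, apply Theorem 1 along a subsequence on which $\lambda_N$ has a positive or infinite limit. On such a subsequence, $\beta_N=O(\log\log N)$.

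If it holds, apply Theorem 1 to $\min(\beta_N,d\log\log N)$. A single class maximizes the penalty, so once it is the only optimum, it remains so when $\beta$ increases. □

The table gives $\lambda_N$ for the $512\times512$ format used by Ambroise and Govaert (1998). These are values of the asymptotic formula (7), not simulations, and we have no error bound at this size.

| $\beta$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| 0.25 | 0.458 | 1.83 | 5.72 |
| 0.5 | 0.145 | 0.580 | 1.81 |
| 1 | 0.018 | 0.074 | 0.231 |

The convergence theorem of Ambroise and Govaert requires $\beta<0.25$ on this grid. Any fixed positive $\beta$ in that range asymptotically leaves a blank gray-level image in one class. With two channels, the limiting probability of a spurious class exceeds $1-e^{-0.458}\approx0.37$. With three or more channels, it equals one.

## 5. Concluding remarks

Under the hypotheses of Theorem 2, the NEM criterion needs no separate rule for the number of classes. If $K>J$ classes are offered and empty classes are allowed, its global maximum leaves exactly $K-J$ of them empty with high probability. For gray-level images with at least two levels, the spanning hypothesis is automatic.

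Our results concern global maxima with known covariance. The NEM iterations may stop at other fixed points, and we say nothing about these. In Theorem 1(ii), the total $\hat K$ is only bounded from below, because we have not counted classes of very small mass near non-isolated outliers. The constant $\beta_0$ of Theorem 2 is not explicit.

The two theorems treat the extreme cases in which the affine span of the colors has codimension $d$ and codimension zero. To first order, the bias (18) acts only within that span. We conjecture that, under (17) and for large fixed $\beta$, the three regimes of Theorem 1 persist with $d$ replaced by the codimension.
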